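# The Worst-Case D-Efficiency of Column Subset Selection for Gaussian Process Sensor Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Golub-Klema-Stewart (GKS) approach to sensor placement selects $k$ of $n$ candidate locations by applying pivoted QR to a basis for a rank-$k$ approximation of the covariance matrix. Chen, Ji, and Saibaba proposed four algorithms of this kind. We determine, up to constant factors, the fraction of the optimal information gain that each one guarantees. Our setting is the squared exponential kernel in fixed dimension $D$, at a fixed signal-to-noise ratio and in exact arithmetic, with $k$ large and $n\ge 2k$. With strong rank-revealing QR, the variant based on greedy pivoted Cholesky has worst-case efficiency of order $(\log\log k/\log k)^{D+1}$. No algorithm that preserves the leading eigenvalues up to a factor depending only on $n$ and $k$ can do better. The other three variants attain this order when $n$ is polynomial in $k$, and we find the exact rate at which they fall to the trivial order $\log k/k$ as $n$ grows. For the variant that uses exact eigenvectors, we also find the sharp dependence on $\lambda_1/\lambda_k$, and this result covers ordinary column pivoting.

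## 1 Introduction

When a spatial field is modeled as a Gaussian process (GP) and only $k$ sensors are available, a standard goal is to place them so as to maximize the expected information gain, or D-optimality criterion $\phi_D$. The quality of a placement is measured by its *D-efficiency*, the fraction of the optimal gain that it collects. The greedy algorithm always has efficiency at least $1-1/e$ [15].

Chen, Ji, and Saibaba [3] proposed an alternative based on the Golub-Klema-Stewart (GKS) framework [9]. Their algorithms approximate the covariance matrix by a matrix of rank $k$ and apply pivoted QR to a basis for its range. In experiments with the squared exponential kernel, these algorithms match or slightly beat the greedy algorithm. The supporting theory consists of bounds such as

$$\phi_D(S)\ \ge\ \operatorname{logdet}\big(I+\eta^{-2}\Lambda_k/q\big)\qquad\text{for all }\eta>0. \tag{1}$$

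Here $S$ is the selected set, $\eta^2$ is the noise variance, $\Lambda_k$ holds the $k$ leading eigenvalues, and $q$ depends on $n$ and $k$.

For a general covariance matrix, concavity turns (1) into an efficiency of $1/q$, which for the known values of $q$ is less than what an arbitrary placement achieves. It is therefore natural to ask whether a better analysis, a better pivoting rule, or a smaller $q$ could give GKS a constant efficiency. We show that none of these can, even for the kernel used in [3], and we determine what is achievable.

### 1.1 Contributions and Outline of Paper

Our efficiency results concern the squared exponential kernel on $\mathbb R^D$, with $D$ and the signal-to-noise ratio fixed. They are stated in terms of

$$\alpha(t):=\Big(\frac{\log\log t}{\log t}\Big)^{D+1},\qquad \beta(t):=\frac{(\log\log t)^{D+1}}{(\log t)^{D}}.$$

- **Sharp efficiency of all four algorithms (Section 3.1).** For large $k$ and all $n\ge2k$, we determine the order of the worst-case efficiency when strong rank-revealing QR is used. The greedy Cholesky variant, whose bound in [3] contains an exponential factor, is the best of the four. We also prove a bound of the form (1) for random pivoted Cholesky, which was left open in [3].
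- **A barrier for spectral guarantees (Section 3.2).** For large $k$ and $n\ge2k$, any algorithm that satisfies (1), with any finite $q(n,k)$, has worst-case efficiency $O(\alpha(k))$.
- **Conditions for good performance (Section 3.3).** With exact eigenvectors and either pivoting rule, the worst-case efficiency over instances with $\lambda_1/\lambda_k\le\chi$ has order $\max\{\log k/k,\beta(\chi)\}$ for large $k$ and $\chi$. The greedy Cholesky variant has constant efficiency whenever $2k$ well-separated candidates exist.

Section 2 gives the background, and Section 4 contains the proofs.

### 1.2 Related work

Bounds of the form (1) were introduced by Eswar, Rao, and Saibaba [7] for Bayesian inverse problems and carried over to GPs in [3]. Damle [5] analyzes a pivoting rule with strong guarantees for orthonormal bases. Ipsen and Saibaba [12] prove relative error bounds for pivoted factorizations, which apply to sensor placement when $I+\eta^{-2}K$ is factored directly. These bounds do not cover GKS. Pivoted Cholesky and its randomized version [4] have recently been analyzed through products of pivots [6, 8], and Proposition 1 is in the same spirit. We are not aware of earlier sharp efficiency bounds for GKS.

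Several of our tools are known. On a bounded domain, the maximum information gain of $t$ measurements is $O((\log t)^{D+1}/(\log\log t)^D)$ [13]; see also [14]. Lemma 2 uses the same low-rank truncation, but compares two noise levels on an arbitrary point set. It is well known that leading eigenvectors favor populous clusters; [17] gives a recent example. Lemma 4 combines the Combes–Thomas weight method [2] with a Fourier representation of matrix functions. Its use in Lemma 5 follows the classical idea of separating Fekete points by a Bernstein inequality, as in [16].

## 2 Background

### 2.1 Notation

The candidates are $n$ distinct points in $\mathbb R^D$, which we identify with their indices. The kernel is

$$\kappa(x,y)=\sigma_f^2\exp\big(-\|x-y\|^2/(2\ell^2)\big).$$

The covariance matrix $K$ is positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We write $\Lambda_j$ and $V_j$ for the leading $j$ eigenvalues and eigenvectors. For a set $T$ of points, $K_T$ is its kernel matrix. More generally, a subscript $T$ denotes a principal submatrix of an $n\times n$ matrix, or a row submatrix of an $n\times k$ matrix.

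The positive constants $c,C,k_0,\chi_0$ depend only on $D$, the ratio $\sigma_f/\eta$, and the parameter $f$ of Section 2.3. The values of $c$ and $C$ may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.2 The D-Optimality Criterion and D-Efficiency

For a set $S$ of $k$ sensors, let $\phi_D(S):=\operatorname{logdet}(I+\eta^{-2}K_S)$, and let $S_{\rm opt}$ be a maximizer. The efficiency of $S$ is $\phi_D(S)/\phi_D(S_{\rm opt})$. For an algorithm, $\operatorname{Eff}(n,k)$ denotes the infimum of its expected efficiency over all sets of $n$ candidates.

### 2.3 Rank-Revealing QR Factorization

Let $U\in\mathbb R^{n\times k}$ have orthonormal columns. A pivoted QR factorization of $U^\top$ selects a set $S=\{s_1,\dots,s_k\}$. We consider QR with column pivoting (QRCP) [1], for which we set $f=1$, and strong rank-revealing QR (sRRQR) [10] with parameter $f>1$. Put $q_0:=f^2nk$. We need three properties.

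- **(P1)** For sRRQR, the entries of $Z:=UU_S^{-1}$ are at most $f$ in magnitude [10].
- **(P2)** For both rules, $\operatorname{range}(U)$ contains vectors $w_1,\dots,w_k$ with $\|w_a\|_\infty\le f$, $w_a(s_a)=1$, and $w_a(s_b)=0$ for $b<a$.
- **(P3)** For both rules, $\det(U_S)^2\ge q_0^{-k}$, and each selected row of $U$ has squared norm at least $1/q_0$.

For sRRQR, the columns of $Z$ give (P2), and $\|U_S^{-1}\|_2^2=\|Z\|_2^2\le q_0$ gives (P3). For QRCP, row $a$ of the triangular factor $R$ is, up to the permutation, a unit vector in $\operatorname{range}(U)$ whose largest entry in magnitude is $R_{aa}$. Dividing it by $R_{aa}$ gives (P2), and $R_{aa}^2\ge1/n$ gives (P3).

### 2.4 The GKS Algorithms

Each algorithm of [3] constructs a rank-$k$ matrix with $0\preceq\widehat K\preceq K$ and applies pivoted QR to $U^\top$, where $U$ is an orthonormal basis for $\operatorname{range}(\widehat K)$.

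1. **Conceptual GKS** takes $\widehat K=V_k\Lambda_kV_k^\top$.
2. **NysGKS** takes the best rank-$k$ approximation of $N=K\Omega(\Omega^\top K\Omega)^{-1}\Omega^\top K$. Here $\Omega\in\mathbb R^{n\times(k+p)}$ is standard Gaussian and $2\le p\le k$. As in the analysis in [3], we omit the shift used for floating-point stability.
3. **Greedy CholeskyGKS** takes $k$ steps of Cholesky, each pivoting on the largest diagonal entry of the residual.
4. **RPCholeskyGKS** instead draws each pivot with probability proportional to the diagonal of the residual.

Our results hold for every way of breaking ties.

## 3 Main Results

### 3.1 Worst-Case Efficiency

**Theorem 1.** *Let $k\ge k_0$ and $n\ge2k$, and let the pivoted QR be sRRQR. For greedy CholeskyGKS,*

$$\operatorname{Eff}(n,k)\asymp\alpha(k).$$

*For conceptual GKS, NysGKS, and RPCholeskyGKS,*

$$\operatorname{Eff}(n,k)\asymp\max\Big\{\frac{\log k}{k},\ \min\{\alpha(k),\beta(n)\}\Big\}.$$

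*The upper bounds also hold for QRCP.*

*Proof.* See Section 4.3 for the lower bounds and Sections 4.4 and 4.5 for the upper bounds.

If $n$ is polynomial in $k$, all four algorithms have worst-case efficiency of order $\alpha(k)$. This tends to zero, but far more slowly than $1/q$. If $n\to\infty$ with $k$ fixed, three of them fall to the order $\log k/k$, which every placement achieves. Thus greedy CholeskyGKS, introduced as an inexpensive substitute for the conceptual algorithm, can have the better guarantee by an unbounded factor.

The proof uses the following bound, which holds for any positive definite $K$.

**Proposition 1.** *Let $n\ge2k$. Set $q_1=1$ for conceptual GKS, $q_1=n$ for greedy CholeskyGKS, $q_1=n^3$ for RPCholeskyGKS, and $q_1=n^6$ for NysGKS. With sRRQR, (1) holds with $q=q_0q_1$. With either pivoting rule, $\det K_S\ge(q_0q_1)^{-k}\det\Lambda_k$. For the randomized algorithms, these statements hold with probability at least $1-1/n$.*

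*Proof.* See Section 4.2.

This removes the factors $4^{i-1}$ from [3, Theorem 4] and supplies the missing bound for RPCholesky. We have not optimized the powers of $n$, since they affect only the constants in Theorem 1.

### 3.2 A Barrier for Spectral Guarantees

**Theorem 2.** *Let $k\ge k_0$, $n\ge2k$, and $q\ge1$. There is a set of $n$ candidates on which every $S$ with $\det K_S\ge q^{-k}\det\Lambda_k$ has efficiency at most $C\alpha(k)$. The constant $C$ does not depend on $q$.*

*Proof.* See Section 4.4.

Letting $\eta\to0$ shows that any $S$ satisfying (1) meets the hypothesis. So no reduction of $q$ and no new pivoting rule can improve on $\alpha(k)$ while a guarantee of the form (1) is retained. Greedy CholeskyGKS with sRRQR is optimal in this class, up to a constant. The obstruction is that (1) forbids nearly repeated measurements, although at a fixed noise level such measurements can carry most of the available information.

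### 3.3 Conditions for Good Performance

The example behind Theorem 2 has nearly coincident candidates and a very small $\lambda_k$. The next result identifies the quantity that controls conceptual GKS, and shows that the algorithm can also fail when $\lambda_k$ is not small.

**Theorem 3.** *Consider conceptual GKS with QRCP or sRRQR, and let $\chi\ge\chi_0$.*

*(a) If $\lambda_1/\lambda_k\le\chi$, the efficiency is at least $c\max\{\log k/k,\beta(\chi)\}$, for all $n$ and $k$.*

*(b) For every $k\ge k_0$, there is a subset of a uniform grid with $\lambda_1/\lambda_k\le\chi$ and $\lambda_k\ge2\sigma_f^2$ on which the efficiency is at most $C\max\{\log k/k,\beta(\chi)\}$.*

*Proof.* See Section 4.6 for (a) and Section 4.5 for (b).

The ratio $\lambda_1/\lambda_k$ is a by-product of the algorithm, and it has a geometric interpretation. Tile $\mathbb R^D$ by cubes of diameter $\ell$. Suppose that no cube holds more than $\Delta\rho$ candidates and that at least $C_Dk$ cubes hold at least $\rho$ each, where $C_D$ is the constant in Lemma 1. That lemma gives $\lambda_1/\lambda_k\le C\Delta$. Hence the efficiency is bounded below on quasi-uniform grids covering sufficiently many such cubes, however fine the mesh is. The factor $2^k$ in the usual bounds for QRCP plays no role.

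Greedy CholeskyGKS needs no assumption on the density.

**Theorem 4.** *Suppose that the candidates include $2k$ points at mutual distances at least $\delta\ell$. Then greedy CholeskyGKS with QRCP or sRRQR has efficiency at least $c_\delta>0$, where $c_\delta$ depends only on $\delta$, $D$, $f$, and $\sigma_f/\eta$.*

*Proof.* See Section 4.6.

The example for Theorem 3(b) satisfies this hypothesis with $\delta=1$. Replacing the exact eigenvectors by a Cholesky approximation therefore restores constant efficiency on that example.

## 4 Proofs

### 4.1 Additional Background

**Normalization.** The algorithms do not use $\eta$ and are invariant under scaling of $K$. Moreover, $\log(1+sx)/\log(1+x)$ lies between $\min\{1,s\}$ and $\max\{1,s\}$ for $x>0$. We may therefore take $\sigma_f=\ell=\eta=1$, and we write $\phi(T):=\operatorname{logdet}(I+K_T)$ for any finite set $T$.

**Determinant inequalities.** The function $\phi$ is monotone. By Fischer's inequality, $T\mapsto\operatorname{logdet}(I+tK_T)$ is subadditive for each $t>0$. For $A,B\succeq0$,

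$$\operatorname{logdet}(I+A+B)\le\operatorname{logdet}(I+A)+\operatorname{trace}B. \tag{2}$$

Since $\operatorname{trace}K_S=k$, every set of $k$ sensors satisfies

$$\log(1+k)\le\phi(S)\le k\log2. \tag{3}$$

In particular, every placement has efficiency at least $\log k/k$.

**Taylor splitting.** Write

$$\kappa(x,y)=e^{-(\|x\|^2+\|y\|^2)/2}\sum_{j\ge0}\frac{(x^\top y)^j}{j!}=\kappa_{<r}(x,y)+\kappa_{\ge r}(x,y),$$

where $\kappa_{<r}$ collects the terms with $j<r$. Both parts are positive semidefinite kernels. The functions $\kappa_{<r}(\cdot,y)$ lie in a fixed space of dimension at most $r^D$, and $\kappa_{\ge r}(x,x)\le\|x\|^{2r}/r!$. Taking $r=1$ and using (2), we find that $t$ points in a ball of radius $a$ satisfy

$$\phi(T)\le\log(1+t)+ta^2. \tag{4}$$

**Cells.** Tile $\mathbb R^D$ by half-open cubes of diameter $1$, called cells. For a finite set $T$ and a cell $Q$, let $t_Q:=|T\cap Q|$. When we sum rapidly decaying functions over cells, we use the fact that a ball of radius $u$ meets at most $C(1+u)^D$ cells.

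**Lemma 1.** *Every finite $T$ satisfies $\phi(T)\ge c\sum_Q\log(1+t_Q)$. Also,*

$$\tfrac12\max_Qt_Q\le\lambda_1(K_T)\le C\max_Qt_Q.$$

*There is a constant $C_D$ such that $\lambda_j(K_T)\ge\rho/4$ whenever at least $C_Dj$ cells have $t_Q\ge\rho$.*

*Proof.* Color the cells by their lattice indices modulo $m$. Choose $m=m(D)$ so large that, for each $Q$, the sum of $e^{-\operatorname{dist}(Q,Q')^2/2}$ over the other cells $Q'$ of the same color is at most $1/4$.

Fix a color. Let $G$ have the orthonormal columns $\mathbf 1_{T\cap Q}/\sqrt{t_Q}$, one for each nonempty cell of that color. Then $G^\top K_TG=W^{1/2}\bar KW^{1/2}$, where $W=\operatorname{diag}(t_Q)$ and $\bar K_{QQ'}$ is the average of $\kappa$ over $(T\cap Q)\times(T\cap Q')$. The diagonal entries of $\bar K$ are at least $e^{-1/2}>1/2$, so diagonal dominance gives $G^\top K_TG\succeq W/4$.

By interlacing, $\phi(T)\ge\sum_Q\log(1+t_Q/4)$, with the sum over this color. Averaging over the $C_D:=m^D$ colors proves the first claim. Interlacing and the pigeonhole principle prove the last. The bounds on $\lambda_1$ follow from the diagonal entries of $G^\top K_TG$ and the row sums of $K_T$. ∎

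The next lemma limits the information gained by reducing the noise.

**Lemma 2.** *If $t\ge k_0$ and $|T|\le t$, then $\operatorname{logdet}(I+tK_T)\le C\,\phi(T)/\alpha(t)$.*

*Proof.* Let $r$ be the least integer with $r!\ge t^2$, so that $r\asymp\log t/\log\log t$, and let $M=r^D$. For a nonempty cell $Q$, move the origin into $Q$ and apply the Taylor splitting. This writes $K_{T\cap Q}$ as a matrix of rank at most $\min\{t_Q,M\}$ and norm at most $t$, plus a positive semidefinite matrix of trace at most $1/t$. By (2),

$$\operatorname{logdet}(I+tK_{T\cap Q})\le\min\{t_Q,M\}\log(1+t^2)+1\le C\,\frac{M\log t}{\log(1+M)}\,\log(1+t_Q).$$

The last step uses the fact that $x/\log(1+x)$ is increasing. We have $M\log t/\log(1+M)\asymp1/\alpha(t)$. Summing over cells and applying Lemma 1 completes the proof. ∎

**Clusters.** For integers $r\ge2$ and $b\ge1$, set $M=r^D$ and $h=r^{-D-2}$, and define

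$$Y_{r,b}:=\{0,\ h/b,\ \dots,\ (rb-1)h/b\}^D\subset[0,rh]^D.$$

**Lemma 3.** *There is a constant $C_1=C_1(D)$ with $\lambda_M(K_{Y_{r,b}})\ge b^Dr^{-C_1r}$. Any $t$ points in $[0,rh]^D$ satisfy $\phi(T)\le\log(1+t)+t/M$.*

*Proof.* The second claim follows from (4), because $Dr^2h^2\le r^{-D}$.

For the first, let $K_1$ be the kernel matrix of the one-dimensional grid $\{x_i\}\subset[0,1]$. Then $K_1\succeq FF^\top$, where $F_{ia}=e^{-x_i^2/2}x_i^a/\sqrt{a!}$ for $0\le a<r$. The grid splits into $b$ groups of $r$ nodes with spacing $h$. The Lagrange polynomials of a group have coefficient vectors of $1$-norm at most $(2/h)^{r-1}$, and these vectors form the inverse of its Vandermonde matrix. The corresponding $r\times r$ block of $F$ therefore satisfies

$$\sigma_{\min}^{-2}\le e\,r!\,(2/h)^{2r-2}\le r^{Cr}.$$

Summing over the groups gives $F^\top F\succeq br^{-Cr}I$. The claim follows because $K_{Y_{r,b}}=K_1^{\otimes D}$. ∎

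### 4.2 Bounds on the Low-Rank Approximations

*Proof of Proposition 1.* Let $E=K-\widehat K$ and $\mu_i=\max\{\lambda_i,\|E\|_2\}$. We first show that, with the stated probability,

$$\operatorname{logdet}(I+t\widehat K)\ge\sum_{i=1}^k\log(1+t\mu_i/q_1)\qquad\text{for all }t>0. \tag{5}$$

For conceptual GKS this is immediate.

**Step 1: Pivoted Cholesky.** Let $P$ be the set of pivots, $E^{(i)}$ the residual after $i$ steps, and $d_i$ the diagonal entry of $E^{(i-1)}$ at the $i$th pivot. Since $E^{(i-1)}\succeq E$ and $K-E^{(i-1)}$ has rank $i-1$, we have $\operatorname{trace}E^{(i-1)}\ge\mu_i$.

Greedy pivoting gives $d_i\ge\mu_i/n$. Under random pivoting, the event $d_i<n^{-3}\operatorname{trace}E^{(i-1)}$ has conditional probability at most $n^{-2}$. Hence $d_i\ge\mu_i/n^3$ for all $i$ with probability at least $1-1/n$.

The $i$th Cholesky pivot of a positive definite matrix $A$ is the minimum of $z^\top Az$ subject to $z_i=1$ and $z_j=0$ for $j>i$. Thus the $i$th pivot of $I+tK_P$ is at least $1+td_i$. Since $\widehat K_P=K_P$,

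$$\operatorname{logdet}(I+t\widehat K)\ge\operatorname{logdet}(I+t\widehat K_P)\ge\sum_i\log(1+td_i), \tag{6}$$

which gives (5).

**Step 2: Random projection.** This step follows the arguments of [3, 11]. Let $V_\perp$ hold the remaining eigenvectors, and set

$$H=(V_\perp^\top\Omega)(V_k^\top\Omega)^\dagger,\qquad\omega=\|H\|_2^2.$$

An $a\times b$ standard Gaussian matrix with $b\ge a+2$ has a pseudoinverse with expected squared Frobenius norm $a/(b-a-1)$ [11, Proposition 10.2]. Hence $\mathbb E\,\omega\le k(n-k)/(p-1)$, and $\omega\le n^3/4$ with probability at least $1-1/n$.

The range of $G=V_k+V_\perp H$ lies in that of $\Omega$, and

$$x^\top(K-N)x=\min_z\,(x-\Omega z)^\top K(x-\Omega z).$$

Choosing $\Omega z=GV_k^\top x$ gives $\|K-N\|_2\le(1+\omega)\lambda_{k+1}$. As $\lambda_{k+1}(N)\le\lambda_{k+1}$, it follows that $\|E\|_2\le(2+\omega)\lambda_{k+1}$.

The same formula shows that $N\succeq KG(G^\top KG)^{-1}G^\top K$. Since $V_k^\top KG=\Lambda_k$ and $G^\top KG\preceq(1+\omega)\Lambda_k$, we obtain $V_k^\top NV_k\succeq\Lambda_k/(1+\omega)$. Therefore $\lambda_i(\widehat K)\ge\mu_i/(2+\omega)^2\ge\mu_i/n^6$ for $i\le k$, which gives (5).

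**Step 3: The QR step.** For sRRQR, $\widehat K=Z\widehat K_SZ^\top$ with $\|Z\|_2^2\le q_0$, and $\widehat K_S\preceq K_S$. Hence

$$\operatorname{logdet}(I+tK_S)\ge\sum_{i=1}^k\log\Big(1+\frac{t\mu_i}{q_0q_1}\Big)\qquad\text{for all }t>0, \tag{7}$$

which implies (1). For either rule, $\det K_S\ge\det(U_S)^2\prod_{i\le k}\lambda_i(\widehat K)$. The determinant bound now follows from (P3) and from (5) as $t\to\infty$. ∎

### 4.3 Lower Bounds on the Efficiency

*Proof of the lower bounds in Theorem 1.* Let $T$ be any set of $k$ candidates. By (P1), $\widehat K_T=Z_T\widehat K_SZ_T^\top$ with $\|Z_T\|_2\le fk$. Lemma 2 then gives

$$\operatorname{logdet}(I+\widehat K_T)\le\operatorname{logdet}(I+f^2k^2K_S)\le C\phi(S)/\alpha(k). \tag{8}$$

Taking $T=S_{\rm opt}$ and using (2), we get

$$\phi(S_{\rm opt})\le C\phi(S)/\alpha(k)+\operatorname{trace}E_{S_{\rm opt}}. \tag{9}$$

For greedy CholeskyGKS, every diagonal entry of $E$ is at most $d_k\le\dots\le d_1=1$. By (6),

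$$\operatorname{trace}E_{S_{\rm opt}}\le\sum_id_i\le2\sum_i\log(1+d_i)\le2\operatorname{logdet}(I+\widehat K_P).$$

Applying (8) with $T=P$ shows that the efficiency is at least $c\alpha(k)$.

For the other algorithms, assume that (7) holds, an event of probability at least $1/2$. There are two cases.

- If $\|E\|_2\le1/k$, the trace in (9) is at most $1\le\phi(S)$. The efficiency is then at least $c\alpha(k)$.
- If $\|E\|_2>1/k$, take $t=q_0q_1kn\le f^2n^{10}$ in (7). This gives $\operatorname{logdet}(I+tK_S)\ge k\log n$. By Lemma 2, $\phi(S)\ge ck\,\alpha(n)\log n=ck\beta(n)$, so by (3) the efficiency is at least $c\beta(n)$.

The remaining bound $\log k/k$ follows from (3). ∎

### 4.4 An Example with Nearly Repeated Candidates

*Proof of Theorem 2.* Let $r$ be the largest integer with $r^{C_1r}\le k^{1/4}$, so that $r\asymp\log k/\log\log k$. Set

$$M=r^D,\qquad m=\lceil\sqrt k\,\rceil,\qquad J=\lceil\log k\rceil.$$

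For $k\ge k_0$ we have $JMm\le k$.

**Step 1: A base set of $k$ points.** Let $B'$ consist of $J$ translates of $Y_{r,1}$. By Lemma 3, we can place them far enough apart that $\lambda_{\min}(K_{B'})\ge k^{-1/4}/2$. Form $B$ by adding $k-JM$ further distinct points in a ball of radius $k^{-1/2}$. Subadditivity, Lemma 3, and (4) give

$$\phi(B)\le J\big(\log(1+M)+1\big)+\log(1+k)+1\le CJ\log M.$$

**Step 2: Repetition.** Form a list of $n$ points of $B$ in which each point of $B$ appears and each point of $B'$ appears at least $m$ times. This is possible because $k+JMm\le n$. A placement that includes $m$ copies of each point of $B'$ has value at least

$$\operatorname{logdet}(I+mK_{B'})\ge JM\log(1+k^{1/4}/2)\ge cJM\log k.$$

A placement containing exactly one copy of each point of $B$ therefore has efficiency at most

$$C\,\frac{\log M}{M\log k}\le C\alpha(k).$$

Every other placement repeats a point and has $\det K_S=0$. On the other hand, $K$ has rank $k$, so $\det\Lambda_k>0$.

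**Step 3: Perturbation.** Move the $n$ points slightly so that they are distinct. There are finitely many placements, and all quantities above are continuous. For a small enough perturbation, $\det K_S\ge q^{-k}\det\Lambda_k$ still forces $S$ to contain one copy of each point of $B$. The efficiencies of these placements at most double. ∎

Combining Theorem 2 with Proposition 1, we obtain, for all four algorithms and both pivoting rules,

$$\operatorname{Eff}(n,k)\le C\alpha(k)+1/n\le C\alpha(k). \tag{10}$$

### 4.5 An Example with Dense Clusters

*Proof of Theorem 3(b) and the remaining upper bounds in Theorem 1.*

**Step 1: The construction.** Take $r\ge2$ with $M=r^D\le k$, take $b\ge1$, and let $J=\lceil5k/M\rceil\le6k/M$. The candidates consist of $J$ translates of $Y_{r,b}$ and $2k$ *isolated* points. We place these pieces at mutual distances at least $L$, within the grid $(h/b)\mathbb Z^D$. In Step 3 we also add extra candidates inside the cube containing the first cluster.

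As $L\to\infty$, $K$ tends to a positive definite block diagonal matrix. Put $\gamma=b^Dr^{-C_1r}$. For large $L$, Lemma 3 and interlacing give $\lambda_{5k}\ge\gamma/2$, and the isolated points give $\phi(S_{\rm opt})\ge k/2$.

Suppose $S$ contains no isolated point and has $t_j$ sensors in cluster $j$. By Lemma 3 and concavity,

$$\phi(S)\le\sum_j\Big(\log(1+t_j)+\frac{t_j}M\Big)\le J\log\Big(1+\frac kJ\Big)+\frac kM\le Ck\,\frac{\log M}{M}. \tag{11}$$

By (P3), it remains to show that the rows of $U$ at the isolated points have squared norm less than $1/q_0$.

**Step 2: Conceptual GKS.** Suppose $\gamma\ge4$, so that $\lambda_k\ge2$. For an isolated point $x$ and $i\le k$, the eigenvalue equation reads

$$(\lambda_i-1)v_i(x)=\sum_{y\ne x}\kappa(x,y)v_i(y).$$

Bessel's inequality gives $\sum_{i\le k}v_i(x)^2\le ne^{-L^2}$. This is less than $1/q_0$ for large $L$, so (11) holds.

For Theorem 3(b), take $b=\lceil(4r^{C_1r})^{1/D}\rceil$. Then $\gamma\ge4$. For large $L$ we have $\lambda_1\le2(rb)^D$, and hence $\lambda_1/\lambda_k\le(rb)^D\le r^{C_2r}$ for some $C_2=C_2(D)$. Choose the largest $r$ with $r^{C_2r}\le\chi$ and $r^D\le k$. Then

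$$\frac{\log M}{M}\asymp\max\Big\{\frac{\log k}k,\ \beta(\chi)\Big\},$$

which proves Theorem 3(b).

**Step 3: Parameters for Theorem 1.** If $n<k^{20}$, then $\beta(n)\ge c\alpha(k)$ and (10) suffices. Assume $n\ge k^{20}$.

Choose the largest $r$ with $r^{C_1r}\le n^{1/20}$ and $r^D\le k$, so that $\log M/M\asymp\max\{\log k/k,\beta(n)\}$. Choose the largest $b$ with $J(rb)^D\le n/2$, and add extra candidates to reach a total of $n$. Then $b^D\ge cn/k$, and so

$$\lambda_{5k}\ge\gamma/2\ge cn^{9/10}.$$

Step 2 applies to conceptual GKS. For the randomized algorithms, $\operatorname{range}(U)\subset\operatorname{range}(K\Omega)$, where $\Omega$ is the Gaussian matrix or the matrix that selects the Cholesky pivots. Therefore

$$\|U^\top e_x\|^2\le\frac{\|\Omega^\top Ke_x\|^2}{\sigma_{\min}(K\Omega)^2}. \tag{12}$$

**Step 4: RPCholeskyGKS.** During the first $k$ steps, the residual has trace at least $\lambda_k$. The probability that some pivot is isolated is thus at most $2k^2/\lambda_k\le1/k$. If no pivot is isolated, then (12) is at most $ke^{-L^2}/\lambda_n^2$ at each isolated $x$. Since $\lambda_n$ has a positive limit as $L\to\infty$, this is less than $1/q_0$ for large $L$.

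**Step 5: NysGKS.** For large $L$, each isolated $x$ has $\|Ke_x\|^2\le2$. The sum of $\|\Omega^\top Ke_x\|^2$ over the isolated points then has expectation at most $8k^2$. It is at most $8k^3$ with probability at least $1-1/k$.

Next, $\sigma_{\min}(K\Omega)\ge\lambda_{5k}\,\sigma_{\min}(V_{5k}^\top\Omega)$. By the Gaussian moment formula in Section 4.2,

$$\mathbb E\,\|(V_{5k}^\top\Omega)^\dagger\|_F^2=\frac{k+p}{4k-p-1}\le1.$$

So $\sigma_{\min}(V_{5k}^\top\Omega)^{-2}\le k$ with probability at least $1-1/k$. On both events, (12) is at most $8k^4/\lambda_{5k}^2\le Cn^{-8/5}$, which is less than $1/q_0$ for $k\ge k_0$.

**Step 6: Finishing the proof.** For each of the three algorithms, (11) holds with probability at least $1-2/k$. The expected efficiency is therefore at most $C\max\{\log k/k,\beta(n)\}$. Taking the minimum of this bound and (10), and using $\alpha(k)\ge\log k/k$, gives the upper bound in Theorem 1. ∎

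### 4.6 Bounds on the Number of Sensors per Cell

For a finite set $Y$, let $\mathcal V_\chi(Y)$ be the span of the eigenvectors of $K_Y$ whose eigenvalues are at least $\lambda_1(K_Y)/\chi$. The next estimate is useful because it does not depend on $|Y|$.

**Lemma 4.** *Let $\chi\ge1$ and $z\in\mathcal V_\chi(Y)$. Then every cell $Q$ satisfies*

$$\sum_{y\in Y\cap Q}|z_y|\le C\chi^{D+3}\|K_Yz\|_\infty.$$

*Proof.* Let $\rho$ be the largest number of points of $Y$ in a cell, and let $\lambda=\lambda_1(K_Y)$. By Lemma 1, $\lambda\ge\rho/2$. Put $B=K_Y/\lambda$ and $u=K_Yz$.

**Step 1: Localization.** Fix $x_0\in Q$ and $\tau\in\mathbb R$. Set $\epsilon=1/(1+|\tau|)$ and $W=\operatorname{diag}(e^{-\epsilon\|y-x_0\|})$. For two points at distance $d$, the corresponding entry of $WBW^{-1}-B$ has magnitude at most

$$\lambda^{-1}e^{-d^2/2}(e^{\epsilon d}-1)\le\epsilon\lambda^{-1}e^{d-d^2/2}.$$

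The absolute row and column sums are at most $C\epsilon$, so $\|WBW^{-1}-B\|_2\le C\epsilon$.

For real symmetric $B$ and any matrix $F$, we have $\|e^{i\tau(B+F)}\|_2\le e^{|\tau|\|F\|_2}$. Hence $\|We^{i\tau B}W^{-1}\|_2\le C$. Also, $\|Wu\|_2^2\le C\rho\,\epsilon^{-D}\|u\|_\infty^2$, and the diagonal entries of $W$ are at least $e^{-1}$ on $Q$. It follows that

$$\|(e^{i\tau B}u)|_Q\|_2\le C\sqrt\rho\,(1+|\tau|)^{D/2}\|u\|_\infty. \tag{13}$$

**Step 2: Inversion.** Fix a smooth function $\theta$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. Let

$$g(x)=\theta(\chi x)\,\theta(2-x)/x.$$

Then $g(x)=1/x$ on $[1/\chi,1]$, so $z=\lambda^{-1}g(B)u$. The function $g$ is supported in $[0,2]$, and $|g^{(j)}|\le C\chi^{j+1}$ for $j\le D+2$. Integration by parts gives

$$g(x)=\int\hat g(\tau)e^{i\tau x}\,d\tau,\qquad|\hat g(\tau)|\le C\chi^{D+3}(1+|\tau|)^{-D-2}.$$

Integrating (13) against $|\hat g|$ yields $\|z|_Q\|_2\le C\chi^{D+3}\lambda^{-1}\sqrt\rho\,\|u\|_\infty$. The Cauchy–Schwarz inequality and $\lambda\ge\rho/2$ complete the proof. ∎

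**Lemma 5.** *Let $Y$ be a subset of the candidates, and let $\chi\ge\chi_0$. Suppose that every vector in $\operatorname{range}(U)$ has the form $w(x)=\sum_{y\in Y}z_y\kappa(x,y)$ with $z\in\mathcal V_\chi(Y)$. Then QRCP and sRRQR place at most $C(\log\chi/\log\log\chi)^D$ sensors in each cell, and $\phi(S)\ge ck\beta(\chi)$.*

*Proof.* Take the vectors $w_a$ from (P2). They are bounded by $f$ on $Y$. By Lemma 4, the coefficients of each $w_a$ have absolute sum at most $C\chi^{D+3}$ on every cell.

Suppose a cell contains $t=2r^D$ sensors, and move the origin into that cell. Let $H=[w_a(s_b)]$ be the $t\times t$ matrix indexed by these sensors. It is unit triangular with entries bounded by $f$, so $\det H=1$ and $\|H\|_2\le ft$.

For $\|x\|\le1$ and $\|y\|=d$,

$$|\kappa_{\ge r}(x,y)|\le\frac{d^r}{r!}\,e^{d-d^2/2}\le\Big(\frac{2e}{r}\Big)^{r/2}e^{d-d^2/4}.$$

Here we used $d^re^{-d^2/4}\le(2r/e)^{r/2}$ and $r!\ge(r/e)^r$. Summing over cells shows that replacing $\kappa$ by $\kappa_{<r}$ changes each entry of $H$ by at most

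$$\epsilon:=C\chi^{D+3}(2e/r)^{r/2}.$$

The resulting matrix has rank at most $r^D=t/2$. Thus at least half of the singular values of $H$ are at most $t\epsilon$, and

$$1=\det H\le(ft)^{t/2}(t\epsilon)^{t/2}.$$

This gives $4fr^{2D}\epsilon\ge1$, which forces $r\le C\log\chi/\log\log\chi$.

Each cell therefore contains at most $M$ sensors, for some $M\asymp(\log\chi/\log\log\chi)^D$. By Lemma 1,

$$\phi(S)\ge c\sum_Q\log(1+t_Q)\ge ck\,\frac{\log(1+M)}M\ge ck\beta(\chi).\qquad∎$$

*Proof of Theorem 3(a).* Apply Lemma 5 with $Y$ equal to the whole candidate set. Every $w\in\operatorname{range}(V_k)$ equals $Kz$ with $z\in\operatorname{range}(V_k)\subset\mathcal V_\chi(Y)$. The result follows from (3). ∎

*Proof of Theorem 4.* We use the following known fact [18, Chapter 12]. For each $\delta>0$ there is $a(\delta)>0$, depending only on $\delta$ and $D$, such that $\lambda_{\min}(K_T)\ge a(\delta)$ for every finite $\delta$-separated set $T$.

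Let $T$ be the given set of $2k$ points. For $i\le k$, the matrix $E^{(i-1)}_T$ is positive semidefinite and differs from $K_T$ by a matrix of rank less than $k$. Its trace is therefore at least $k\,a(\delta)$, and greedy pivoting gives $d_i\ge a(\delta)/2$.

If $x$ is the $i$th pivot and $y$ is an earlier one, then $d_i\le1-\kappa(x,y)^2\le\|x-y\|^2$. Hence the pivot set $P$ is $\sqrt{a(\delta)/2}$-separated. The quoted fact and Lemma 1 now bound the condition number of $K_P$ in terms of $\delta$ and $D$.

Choose $\chi\ge\chi_0$ at least as large as this bound, so that $\mathcal V_\chi(P)$ is the whole space. Since $\operatorname{range}(U)$ is spanned by the columns of $K$ indexed by $P$, Lemma 5 applies with $Y=P$. Together with (3), it proves the theorem. ∎

## 5 Conclusion

For the squared exponential kernel in fixed dimension and at a fixed signal-to-noise ratio, we determined the worst-case D-efficiency of the four GKS algorithms with sRRQR. None has a constant-factor guarantee, and the order $(\log\log k/\log k)^{D+1}$ is the limit for every method that satisfies a spectral bound of the form (1). Greedy CholeskyGKS attains this limit for all $n\ge2k$. Constant efficiency is recovered by conceptual GKS when $\lambda_1/\lambda_k$ is bounded, and by greedy CholeskyGKS when there are $2k$ well-separated candidates. These results are asymptotic and our constants are not optimized, so they do not conflict with the good performance observed in [3].

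Two questions remain. Our examples apply to QRCP, but we have proved the lower bounds in Theorem 1 only for sRRQR. It would also be of interest to find the corresponding rates for Matérn kernels.

## References

[1] P. Businger and G. H. Golub. Linear least squares solutions by Householder transformations. *Numer. Math.* 7, 1965.

[2] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

[3] J. Chen, H. Ji, and A. K. Saibaba. Optimal experimental design for Gaussian processes via column subset selection. arXiv:2601.20781, 2026.

[4] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* 78, 2025.

[5] A. Damle. Computing strong rank-revealing factorizations for matrices with orthonormal rows. arXiv:2607.13532, 2026.

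[6] E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

[7] S. Eswar, V. Rao, and A. K. Saibaba. Bayesian D-optimal experimental designs via column subset selection. arXiv:2402.16000, 2024.

[8] M. A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.

[9] G. H. Golub, V. Klema, and G. W. Stewart. Rank degeneracy and least squares problems. Technical report, Stanford University, 1976.

[10] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17, 1996.

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53, 2011.

[12] I. C. F. Ipsen and A. K. Saibaba. Revisiting column subset selection through the lens of submodularity. arXiv:2607.13823, 2026.

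[13] S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.

[14] D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[15] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 1978.

[16] J. Ortega-Cerdà and B. Pridhnani. Beurling–Landau's density on compact manifolds. *J. Funct. Anal.* 263, 2012.

[17] L. Schaub and P. Zaspel. Variational free energy pivot selection for pivoted Cholesky. arXiv:2606.01821, 2026.

[18] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
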